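\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\Find}{\mathrm{Find}}

\title{A Staircase Law for Transfer in Sequential Multi-armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent plays $J$ episodes of a $K$-armed bandit, each $n$ steps long. The mean of each arm varies by at most $\eps$ across episodes, and all gaps are at least $\Delta$. Rahul and Katewa obtained regret $O(\log n+J)$, in place of $O(J\log n)$, when $\eps<\Delta/2$. We prove that such a bound is attainable if and only if $\eps<2\Delta$. For sub-Gaussian rewards with variance proxy $1/4$, the minimax regret is asymptotic to
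\[
\frac{K-1}{8\Delta}\,\min\Big\{J,\Big\lfloor\frac{2\Delta}{(2\Delta-\eps)_+}\Big\rfloor\Big\}\log n .
\]
The cost of dissimilarity is therefore a staircase whose steps accumulate at $\eps=2\Delta$. We also find the finite-time minimax regret up to universal constants, and the price of not knowing $\Delta$.
\end{abstract}

\section{INTRODUCTION}

A learner that meets many similar Multi-armed Bandit (MAB) problems in succession would like to pay for exploration only once. Rahul and Katewa \cite{rk} study $J$ episodes of length $n$ whose mean vectors are pairwise within $\eps$ in the maximum norm. If the smallest positive gap $\Delta$ satisfies $\eps<\Delta/2$, their AST-UCB algorithm has a regret bound of the form
\begin{equation}\label{eq:form}
A\log n+BJ,\qquad A,B\text{ independent of }n\text{ and }J.
\end{equation}
Restarting UCB in each episode costs order $J\log n$ instead.

We ask how far the condition $\eps<\Delta/2$ can be relaxed, and what the best $A$ and $B$ are. A natural guess is that \eqref{eq:form} stops at $\eps=\Delta$. Past that point the optimal arm can change in every episode, and old samples of a suboptimal arm, inflated by $\eps$, need not rule it out. The true limit is $\eps=2\Delta$. Below it, old samples of the \emph{optimal} arm supply a value that only the currently optimal arm can exceed. The agent pays $\log n$ again only when the best mean falls to a new low by a margin, and we count exactly how often this can happen.

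\noindent\textbf{Related Work:} Sequential transfer has been studied for finitely many tasks \cite{azar} and for tasks that resemble their neighbours \cite{rk2}. Wang et al.\ \cite{wang1,wang2} use the same similarity notion as \cite{rk} and share exploration for arms whose gap exceeds $5\eps$ in some task. For one target task with biased prior data, tight bounds appear in \cite{cheung,prevost1,prevost2}, and \cite{prevost2} shows that an underestimated bias bound can preserve logarithmic regret. The gap-dependent lower bounds in \cite{wang1,cheung,prevost1,prevost2} concern policies that must handle arbitrarily small gaps, so they do not answer our question.

For a single task, Lai and Robbins \cite{lr} showed that regret is bounded when a value separating the best mean from the others is given. Bubeck et al.\ \cite{bpr} proved finite-time bounds of this kind. We use their ideas, but here the separating value must be learned and can become obsolete. For two Gaussian arms with a known gap, Garivier et al.\ \cite{gkl} found the constant that our formula gives at $J=1$. We borrow their device of testing a challenger against the leader's mean plus $\Delta$. Counting the episodes that need verification is in the spirit of KWIK learning \cite{kwik}.

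Our contributions are as follows.\\
(i) We determine the exact coefficient of $\log n$ in the minimax regret (Theorem \ref{th1}).\\
(ii) For $\eps\ge\Delta$ and $n\ge(K/\Delta^2)^3$, we determine the minimax regret up to universal constants, for every $J$ (Theorem \ref{th2}).\\
(iii) We attain \eqref{eq:form} throughout $\eps<2\Delta$ without knowing $\Delta$. Near the threshold, the best $A$ then grows like $(2\Delta-\eps)^{-3}$ instead of $(2\Delta-\eps)^{-1}$ (Theorem \ref{th3}).

\noindent\textbf{Notations:} We write $x_+=\max\{x,0\}$, $1/0=\infty$ and $\min\emptyset=\infty$. The letters $c,C,C_0$ denote positive universal constants, and $c,C$ may change from line to line.

\section{PRELIMINARIES AND PROBLEM STATEMENT}

There are $K\ge2$ arms. In episode $j$, arm $k$ yields i.i.d.\ rewards $r$ with mean $\mu_k^j\in[0,1]$ and $\E e^{\lambda(r-\mu_k^j)}\le e^{\lambda^2/8}$ for all real $\lambda$. This includes the $[0,1]$-valued rewards of \cite{rk}. All rewards are independent, and their laws are fixed in advance. Policies may be randomized and know $n$, $J$ and $K$.

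We call $x_j=\max_k\mu_k^j$ the \emph{level} of episode $j$. Put $\Delta_k^j=x_j-\mu_k^j$, and let $N_k^j$ be the number of pulls of arm $k$ in episode $j$. The regret is $R_J=\sum_{j,k}\Delta_k^j\,\E N_k^j$.

\begin{assumption}\label{a1}
$\|\mu^j-\mu^l\|_\infty\le\eps$ for all episodes $j,l$.
\end{assumption}

\begin{assumption}\label{a2}
Each episode has one optimal arm, and every other arm has gap at least $\Delta$, where $0<\Delta\le1/8$.
\end{assumption}

Let $R^*$ be the infimum over policies of the supremum of $R_J$ over instances satisfying both assumptions. Define
\[
\gamma=(2\Delta-\eps)_+,\qquad m=\min\{J,\lfloor2\Delta/\gamma\rfloor\}.
\]
By Hoeffding's inequality, the average of $s$ rewards deviates from its mean by at least $y$ in a given direction with probability at most $e^{-2sy^2}$. We need three more standard results.

\begin{fact}[Ville's inequality; Wald's identity with Lorden's bound \cite{lorden}]\label{f1}
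Let $X_i$ be i.i.d.\ with mean $d$ and $\E e^{\lambda(X_i-d)}\le e^{v\lambda^2/2}$ for all $\lambda$. Let $\tau$ be the first time their running sum exceeds $h>0$. If $d<0$, then $\Pr\{\tau<\infty\}\le e^{-2|d|h/v}$. If $d>0$, then $d\,\E\tau\le h+d+v/d$.
\end{fact}

\begin{fact}[{\cite{moss}, \cite[Theorem 9.1]{ls}}]\label{f2}
On one task with horizon $T\ge K$, the MOSS algorithm has regret at most $39\sqrt{KT}+K\le40\sqrt{KT}$.
\end{fact}

\begin{fact}[{\cite[Theorem 14.2 and Lemma 15.1]{ls}}]\label{f3}
Suppose two instances have different unique optimal arms in episode $j$, with all other gaps in that episode at least $\delta$. Let $D$ be the KL divergence between the laws of the history up to step $T$ of episode $j$. Then their regrets over these $T$ steps sum to at least $\frac{T\delta}{4}e^{-D}$. Moreover, $D$ is the sum, over arms and episodes, of the expected number of pulls under the first instance times the divergence of one reward.
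\end{fact}

The first claim of Fact \ref{f3} is the Bretagnolle--Huber inequality for the event that the first instance's optimal arm receives at most $T/2$ of the $T$ pulls.

\section{LEVEL TRANSFER (LT)}

We first give a routine that uses no transfer. We then build the LT algorithm on it, and finish with an algorithm that does not need $\Delta$.

\subsection{Finding the Optimal Arm Within an Episode}

\begin{lemma}\label{l:find}
Under Assumption \ref{a2}, for each $\lambda\ge1$ there is a routine $\Find(\lambda)$ that makes at most $CK\lambda^2/\Delta^2$ pulls, has expected regret at most $CK\lambda/\Delta$, and returns an arm $a$ with $\E\Delta_a^j\le\Delta e^{-\lambda}$. In particular, $a$ is suboptimal with probability at most $e^{-\lambda}$.
\end{lemma}

\begin{proof}
Drop the index $j$. To draw a \emph{candidate} $a$, run MOSS for $\lceil6400K/\Delta^2\rceil$ steps and take the arm played at a uniformly random step. By Fact \ref{f2}, this costs at most $CK/\Delta$ and gives $\E\Delta_a\le\Delta/2$. Hence $a$ is optimal with probability at least $1/2$.

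Put $\lambda'=\lambda+1$ and $P=\lceil2K\lambda'/\Delta^2\rceil$. A round draws a candidate $a$ and holds a duel with each $b\ne a$ in turn. A duel pulls the pair $(a,b)$ until the total reward of $a$ in that duel exceeds that of $b$ by more than $\lambda'/(4\Delta)$. The round returns $a$ if all duels finish within $P$ pairs in total, and is abandoned otherwise. After $\lceil4\lambda'\rceil$ abandoned rounds, a fresh candidate is returned. This gives the bound on pulls.

Let $\tau_b$ be the length of the duel with $b$, and $d_b=\mu_a-\mu_b$. If $d_b\ge\Delta$, Fact \ref{f1} with $v=1/2$ gives $d_b\E[\tau_b\mid a]\le\lambda'/\Delta$. By Markov's inequality, an optimal candidate is returned with probability at least $1/2$. So a round returns with probability at least $1/4$, and the expected number of rounds is at most $4$. A suboptimal candidate wins its duel with the optimal arm with probability at most $e^{-\lambda'}$. The expected gap of the output is therefore at most
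\[
4\cdot\tfrac\Delta2e^{-\lambda'}+\tfrac\Delta2(3/4)^{4\lambda'}\le\Delta e^{-\lambda}.
\]
The duels of one round cost $\sum_b\tau_b(2\Delta_a+d_b)$. In expectation, the terms $2\Delta_a$ contribute at most $\Delta P$, the terms with $d_b<\Delta$ at most $\Delta P$, and the rest at most $K\lambda'/\Delta$.
\end{proof}

\subsection{LT Algorithm}

In this subsection both assumptions hold and $\eps<2\Delta$. The \emph{record} of arm $b$ before episode $j$ is
\[
w_b^j=\min\{x_l:\ l<j,\ b\text{ is suboptimal in episode }l\}.
\]

\begin{lemma}\label{l:sep}
(i) If episodes $j$ and $l$ have different optimal arms, then $|x_j-x_l|\le\eps-\Delta$.
(ii) If $b$ is optimal in episode $j$, then $\mu_a^j\le w_b^j-\gamma$ for all $a\ne b$.
\end{lemma}

\begin{proof}
If $b$ is optimal in $j$ and suboptimal in $l$, then $x_j=\mu_b^j\le\mu_b^l+\eps\le x_l-\Delta+\eps$. Symmetry gives (i), and $\mu_a^j\le x_j-\Delta\le x_l-\gamma$ gives (ii).
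\end{proof}

Thus a current mean above $w_b^j-\gamma$ on \emph{another} arm rules out $b$, and no pull of $b$ is needed. The next lemma counts the occasions on which this test is unavailable. For $0<g\le\gamma$, define
\[
U_j=\{b\text{ suboptimal in episode }j:\ w_b^j>x_j+g\},\qquad m_g=\min\{J,1+\lfloor\eps/g\rfloor\}.
\]
Since $\eps+\gamma=2\Delta$, we have $m_\gamma=m$.

\begin{lemma}\label{l:count}
(i) $\sum_j|U_j|\le(K-1)m_g$. (ii) At most $2m_g$ of the sets $U_j$ are nonempty.
\end{lemma}

\begin{proof}
Both claims are trivial if $m_g=J$, so let $m_g=1+\lfloor\eps/g\rfloor$. Let $x^+$ and $x^-$ be the highest and lowest levels. By Assumption \ref{a1}, $W=x^+-x^-\le\eps$.

(i) Let $q_b$ be the number of $j$ with $b\in U_j$. Along these episodes the level drops by more than $g$ each time. Hence $q_b\le1+W/g$, and so $q_b\le m_g$. Let $a$ be optimal in an episode of level $x^+$. If $a$ is always optimal, then $q_a=0$ and we are done.

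Otherwise, let $W_a$ be the range of the levels at which $a$ is suboptimal, so that $q_a\le1+W_a/g$. By Lemma \ref{l:sep}(i), these levels are at least $x^+-(\eps-\Delta)$. If one of them is $x^-$, then $W_a\le W\le\eps-\Delta$. If none is, then $a$ is optimal at level $x^-$, so they are also at most $x^-+\eps-\Delta$. In both cases $W+W_a\le2(\eps-\Delta)=\eps-\gamma$. For any $b\ne a$ we get
\[
q_a+q_b\le2+(\eps-\gamma)/g\le1+\eps/g .
\]
So $q_a+q_b\le m_g$, and each of the other $K-2$ arms contributes at most $m_g$.

(ii) Cover $[x^-,x^+]$ by $m_g$ intervals of length $g$. Suppose episodes $i<j<l$ have levels in one interval, with $b'\in U_j$ and $b\in U_l$. Then $b$ is optimal in both $i$ and $j$, and $b'$ is optimal in $i$. So $b'=b$, although $b'$ is suboptimal in $j$. Hence each interval accounts for at most two nonempty sets.
\end{proof}

LT has a precision parameter $0<\eta<\gamma/4$, so $\eta<\Delta/2$. Set
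\[
L=\log(nJ),\quad \ell=\log\Big(e+\frac{\Delta^2}{K\eta^2}\Big),\quad S=\Big\lceil\frac{4L}{\eta^2}\Big\rceil,\quad M=\Big\lceil\frac{8L}{\Delta^2}\Big\rceil,
\]
\[
H=\frac{L}{8(\Delta-\eta)},\quad \Lambda=\log(S+KM),\quad Q=\big\lceil\sqrt{L/\ell}\,\big\rceil .
\]

\medskip\noindent\textbf{Algorithm 1 (LT).} Start with $\hat w_b=\infty$ for every $b$. In each episode, run the following stages, with fresh rewards in every step.
\begin{enumerate}
\item \emph{Shortcut.} Make up to $Q$ attempts. In an attempt, set $a=\Find(\ell)$ and $\theta=\max_{b\ne a}\hat w_b-\gamma+2\eta$. The attempt fails at once if $\theta=\infty$. Otherwise pull $a$ up to $S$ times, and fail as soon as the running sum of $\theta-r$ exceeds $1/\eta$. If an attempt does not fail, go to Stage 3.
\item \emph{Challenge.} Set $a=\Find(\Lambda)$, and let $\hat x$ be the average of $S$ pulls of $a$. Challenge each $b\ne a$ with $\hat w_b\ge\hat x+\gamma-2\eta$: pull it up to $M$ times, and dismiss it as soon as the running sum of $\hat x-r$ exceeds $H$. If some challenged arm is not dismissed, replace $a$ by $\Find(L)$.
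\item \emph{Commit.} Play $a$ until the episode ends. Let $\bar x$ be the average of the first $S$ of these rewards, and set $\hat w_b\leftarrow\min\{\hat w_b,\bar x\}$ for all $b\ne a$.
\end{enumerate}

\begin{proposition}\label{p:lt}
Let $g=\gamma-4\eta$. If $n\ge3$ and $n\ge C_0L^3(K/\Delta^2+\eta^{-2})$, then LT satisfies
\[
R_J\le m_g\frac{(K-1)\Delta L}{8(\Delta-\eta)^2}+\frac{CK}{\Delta}\big(J\ell+m_g\sqrt{\Lambda L}\big).
\]
\end{proposition}
\begin{proof}See Appendix A.\end{proof}

\subsection{Half-Bias (HB) Algorithm}

Suppose the agent knows only that all positive gaps exceed $\eps/2$. An arm that beats the current leader must then beat it by more than $\eps/2$ in order to be optimal. So an old upper bound $u_b$ on its mean needs to be inflated by only $\eps/2$.

\medskip\noindent\textbf{Algorithm 2 (HB).} Set $u_b=\infty$ and $c_b=0$ for every $b$, and reset them after every $n$ episodes. At the start of an episode put $\eta=\eps/(8+\max_bc_b)$ and $S=\lceil3\eta^{-2}\log n\rceil$. Pull counts and empirical means $\hat\mu_b$ refer to the current episode. Run the following steps for as long as the episode lasts.
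\begin{enumerate}
\item Pull each arm once. Then play rounds until at least $n/2$ steps have elapsed. A round selects a leader $a\in\arg\max_k\hat\mu_k$ and every other arm $b$ that has fewer than $S$ pulls and $u_b+\eps/2\ge\hat\mu_a$. It pulls each selected arm once.
\item Let $a$ be the most pulled arm and $\hat x=\hat\mu_a$. \emph{Calibrate} each $b$ with $u_b+\eps/2\ge\hat x-2\eta$: bring its pull count up to at least $S$, set $u_b\leftarrow\min\{u_b,\hat\mu_b+\eta\}$, and increase $c_b$ by one if $\hat\mu_b<\hat x-\eps/4$.
\item Play $a$ until the episode ends.
\end{enumerate}

\section{REGRET ANALYSIS}

\begin{theorem}\label{th1}
For fixed $K$, $J$, $\Delta$ and $\eps\ge0$,
\[
\lim_{n\to\infty}\frac{R^*}{\log n}=\frac{K-1}{8\Delta}\,\min\Big\{J,\Big\lfloor\frac{2\Delta}{(2\Delta-\eps)_+}\Big\rfloor\Big\}.
\]
If rewards are restricted to $[0,1]$, the lower and upper limits lie between $1-16\Delta^2$ times this value and the value itself.
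\end{theorem}
\begin{proof}See Appendix B.\end{proof}

\begin{theorem}\label{th2}
Let $\eps\ge\Delta$ and $n\ge(K/\Delta^2)^3$, and put $\Gamma=\log\big(e+\min\{n,\Delta^2/(K\gamma^2)\}\big)$. For every $J\ge1$,
\[
c\,\frac K\Delta\,(m\log n+J\Gamma)\ \le\ R^*\ \le\ C\,\frac K\Delta\,(m\log n+J\Gamma).
\]
The same holds for rewards restricted to $[0,1]$.
\end{theorem}
\begin{proof}See Appendix C.\end{proof}

The last result drops Assumption \ref{a2}. For $0<\rho\le\eps\le1$, call an instance \emph{$\rho$-separated} if it satisfies Assumption \ref{a1} and all its positive gaps are at least $\eps/2+\rho$. As in \cite{rk}, several arms may be optimal.

\begin{theorem}\label{th3}
(i) On every $\rho$-separated instance, HB, which does not know $\rho$, satisfies
\[
R_J\le CK\Big(\frac1{\eps^2}+\frac{\eps^2}{\rho^3}\Big)\log n+CJ\,\frac{K^2}{\rho^2}\log\frac K\rho .
\]
(ii) Fix $\eps\le1/4$, $\rho\le\eps/2$ and $J\ge2(\eps/\rho)^3$. Suppose a policy has regret $o(n^\alpha)$, for every $\alpha>0$, on each instance that is $\rho'$-separated for some $\rho'>0$. Then on some $\rho$-separated instance,
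\[
\liminf_{n\to\infty}\frac{R_J}{\log n}\ge\frac{(K-1)\eps^2}{48\rho^3}.
\]
\end{theorem}
\begin{proof}See Appendix D.\end{proof}

We make four observations. First, the condition in \cite[Theorem 1]{rk} can be relaxed by a factor of exactly four. Theorem \ref{th3}(i) gives \eqref{eq:form} for $\eps<2\Delta$. Theorem \ref{th1} excludes it for $\eps\ge2\Delta$, even with $\Delta$ known, and in that range transfer does not improve the leading constant at all.

Second, the term linear in $J$ is necessary once $\eps\ge\Delta$. For $\eps<\Delta$ the optimal arm never changes, by Lemma \ref{l:sep}(i). In that case Tsallis-INF \cite{zs} is already known to have regret $O(K\log(nJ)/\Delta)$ for rewards in $[0,1]$.

Third, knowing the gap matters near the threshold. With $\Delta=\eps/2+\rho$ known, the coefficient of $\log n$ is at most $(K-1)/(8\rho)$. With $\Delta$ unknown, its optimal order is $K\eps^2/\rho^3$ as $\rho\to0$.

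Fourth, our guarantees hold only under the stated gap conditions, and for $\eps>\Delta$ this is unavoidable. Take a constant instance with gap $\Delta<\eps$, and raise a suboptimal arm by $\eps$ from episode $j$ onward. By Fact \ref{f3}, a policy with subpolynomial regret on \emph{all} instances obeying Assumption \ref{a1} pays order $\log n$ in each episode $j$ of the constant instance. This is the argument used in \cite{wang1,prevost1}.

\section{NUMERICAL ILLUSTRATION}

The values below are computed from Theorem \ref{th1} and involve no simulation. The multiplier $m$ jumps at $\eps/\Delta=2-2/i$ for $i=2,\dots,J$. For $J\ge5$ it is as follows.
\begin{center}
\begin{tabular}{c|ccccccc}
$\eps/\Delta$&$[0,1)$&$[1,\frac43)$&$[\frac43,\frac32)$&$[\frac32,\frac85)$&$[\frac85,\frac53)$&$\cdots$&$[2,\infty)$\\\hline
$m$&1&2&3&4&5&$\cdots$&$J$
\end{tabular}
\end{center}
For example, let $K=2$ and $\Delta=0.1$. The bound of \cite{rk} applies for $\eps<0.05$. At $\eps=0.15$ the minimax regret is asymptotic to $5\log n$ for every $J\ge4$. The lower bound uses the means $(0.60,0.50)$, $(0.55,0.45)$, $(0.50,0.40)$, $(0.45,0.35)$. At $\eps=0.2$ the minimax regret is asymptotic to $1.25J\log n$.

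\section{CONCLUSION}

Regret of order $\log n+J$ is possible precisely when episodes differ by less than twice the gap. Below that limit, the worst-case coefficient of $\log n$ is an explicit integer multiple of its single-episode value. We leave open the exact coefficient of $J$, and the best order of $B$ in \eqref{eq:form} when $\Delta$ is unknown.

\section*{APPENDIX A: Proof of Proposition \ref{p:lt}}

By Lemma \ref{l:find}, Stages 1 and 2 and the first $S$ pulls of Stage 3 take at most $CL^3(K/\Delta^2+\eta^{-2})$ steps. For $C_0$ large they fit in an episode, and $1\le\ell\le\Lambda\le L$.

Call episode $j$ \emph{clean} if Stage 3 plays the optimal arm and $|\bar x-x_j|<\eta$. Fix $j$, let $*$ be its optimal arm, and condition on a history in which all earlier episodes are clean. Then for each $b$, either $\hat w_b=w_b^j=\infty$ or $|\hat w_b-w_b^j|<\eta$.

\emph{Stage 1.} Suppose $a\ne*$ and $\theta<\infty$. Lemma \ref{l:sep}(ii) gives $\mu_a^j\le w_*^j-\gamma\le\theta-\eta$. By Fact \ref{f1}, the test then makes at most $2/\eta^2$ pulls in expectation. Passing requires the average of $\theta-r$ over $S$ pulls to be at most $1/(S\eta)\le\eta/2$, which has probability at most $e^{-2L}$. By Lemma \ref{l:find}, one attempt has expected regret at most
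\[
CK\ell/\Delta+2\Delta e^{-\ell}/\eta^2\le CK\ell/\Delta .
\]
If $U_j=\emptyset$ and $a=*$, then $\theta\le x_j+g+3\eta-\gamma=x_j-\eta$, so the test fails with probability at most $e^{-8}$. Hence, when $U_j=\emptyset$, each attempt fails with probability at most $e^{-1}+e^{-8}<1/2$.

\emph{Stage 2: correctness.} We have $|\hat x-\mu_a^j|<\eta$ except with probability $2e^{-8L}$. If this holds and $a\ne*$, then
\[
\hat w_*\ge w_*^j-\eta\ge\mu_a^j+\gamma-\eta\ge\hat x+\gamma-2\eta ,
\]
so $*$ is challenged. Its increments $\hat x-r$ have mean at most $-(\Delta-\eta)$. It is therefore dismissed with probability at most $e^{-8(\Delta-\eta)H}=e^{-L}$.

Add the errors of Stage 1, of the two averages $\hat x$ and $\bar x$, of this challenge, and of $\Find(L)$. Episode $j$ is not clean with probability at most
\begin{equation}\label{eq:clean}
Qe^{-2L}+4e^{-8L}+2e^{-L}\le7e^{-L}.
\end{equation}

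\emph{Stage 2: regret.} Condition on reaching this stage. Let $F$ be the event that $a=*$ and $|\hat x-x_j|<\eta$, so $\Pr\{F^c\}\le3e^{-\Lambda}$. Sampling and challenging take at most $S+KM=e^\Lambda$ pulls, so on $F^c$ they contribute expected regret at most $3$.

On $F$, a challenged arm has $w_b^j>\hat x+\gamma-3\eta>x_j+g$, so $b\in U_j$. Its increments have mean $d\in[\Delta_b^j-\eta,2]$, and $d\ge\Delta/2$. By Fact \ref{f1}, its expected regret is at most
\[
\frac{\Delta_b^j}{d}\Big(H+d+\frac1{4d}\Big)\le\frac{\Delta H}{\Delta-\eta}+\frac C\Delta .
\]
Since $H\le M\Delta/4$, it escapes dismissal with probability at most $e^{-M\Delta^2/8}\le e^{-L}$. Thus $\Find(L)$ is called with probability at most $3e^{-\Lambda}+Ke^{-L}\le C/L$, and contributes at most $CK/\Delta$. Including $\Find(\Lambda)$, Stage 2 costs at most
\[
|U_j|\frac{\Delta H}{\Delta-\eta}+\frac{CK\Lambda}\Delta .
\]

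\emph{Summation.} If $U_j=\emptyset$, the expected number of attempts is at most $2$, and Stage 2 is reached with probability at most $2^{-Q}\le2/Q^2\le2\ell/L$. Stages 1 and 2 then cost at most $CK\ell/\Delta$. If $U_j\ne\emptyset$, then $Q\ell+\Lambda\le3\sqrt{\Lambda L}$ shows that they cost at most
\[
|U_j|\frac{\Delta H}{\Delta-\eta}+\frac{CK\sqrt{\Lambda L}}{\Delta}.
\]
Sum these bounds using Lemma \ref{l:count}. Any further regret arises only if some episode is not clean. By \eqref{eq:clean}, that event contributes at most $nJ\cdot7Je^{-L}=7J$. \hfill$\square$

\section*{APPENDIX B: Proof of Theorem \ref{th1}}

\emph{Upper bound.} Let $\eps<2\Delta$ and fix $\eta$. As $n\to\infty$, we have $L\sim\log n$ and $\Lambda=O(\log\log n)$. Proposition \ref{p:lt} gives
\[
\limsup_n\frac{R^*}{\log n}\le m_g\frac{(K-1)\Delta}{8(\Delta-\eta)^2}.
\]
Let $\eta\downarrow0$. Then $\eps/g\downarrow\eps/\gamma$ and the floor function is right-continuous, so eventually $m_g=m$. If $\eps\ge2\Delta$, then $m=J$, and we apply the case $J=1$, $\eps=0$ to each episode separately.

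\emph{Lower bound.} Here and in Appendix C, all means lie in $[\frac12-2\Delta,\frac12+2\Delta]$. Rewards are Gaussian with variance $1/4$, or Bernoulli. The divergence between means $p$ and $q$ is at most $2\kappa(p-q)^2$, with $\kappa=1$ in the Gaussian case. In the Bernoulli case it equals $\int_p^q\frac{y-p}{y(1-y)}dy$, so we may take $\kappa=(1-16\Delta^2)^{-1}\le4/3$.

In episode $j\le m$ of the base instance, arm 1 has mean $x_j=\frac12+\Delta-(j-1)\gamma$ and all other arms have mean $x_j-\Delta$. Later episodes repeat episode $m$. Assumption \ref{a1} holds because $(m-1)\gamma\le2\Delta-\gamma\le\eps$.

For $j\le m$ and $b\ne1$, form an alternative by raising arm $b$ to $x_j+\Delta$ in episode $j$ and repeating this modified episode afterwards. The new mean exceeds the mean of $b$ in episode $l<j$ by $2\Delta-(j-l)\gamma\in[0,\eps]$. So the alternative satisfies both assumptions.

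Let $R$ be the worst-case regret of a policy. As in \cite[Theorem 6]{bpr}, Fact \ref{f3} gives
\[
2R\ge\tfrac{n\Delta}4\exp(-8\kappa\Delta^2\E N_b^j),
\]
with the expectation taken under the base instance. Solving for $\E N_b^j$ and summing over the $m(K-1)$ pairs $(j,b)$ yields
\[
R\ge\frac{m(K-1)}{8\kappa\Delta}\log\frac{n\Delta}{8R}.
\]
Hence
\begin{equation}\label{eq:z}
ze^z\ge\frac{n\Delta^2}{mK},\qquad\text{where }z=\frac{8\kappa\Delta R}{m(K-1)} .
\end{equation}
This forces $z\ge(1-o(1))\log n$, uniformly over policies. \hfill$\square$

\section*{APPENDIX C: Proof of Theorem \ref{th2}}

Throughout, $K/\Delta^2\le n^{1/3}$ and $\gamma\le\Delta$.

\emph{Upper bound.} If $\gamma<n^{-1/4}$, then $\Gamma\ge\frac16\log n$. If $n$ is below a universal constant, then $\Gamma\ge c\log n$. In these cases it suffices to restart UCB in each episode, at total cost $CJK\log n/\Delta$ \cite[Theorem 7.1]{ls}.

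Otherwise, split the episodes into at most $1+J/n$ consecutive blocks of at most $n$ episodes. Run LT afresh on each block with $\eta=\gamma/8$. Then $L\le2\log n$ and $K/\Delta^2+\eta^{-2}\le65\sqrt n$, so Proposition \ref{p:lt} applies. Also $g=\gamma/2$, $m_g\le2m$ and $\ell\le C\Gamma$. The total regret is at most
\[
\frac{CK}\Delta\big((1+J/n)\,m\log n+J\Gamma\big).
\]
The claim follows because $m\log n\le n^{1/4}\log n\le n$.

\emph{Lower bound: the term $m\log n$.} Since $1+ze^z\le e^{2z}$, the inequality $ze^z\ge y\ge0$ implies $z\ge\frac12\log(1+y)$. If $m\le\sqrt n$, then \eqref{eq:z} gives $R^*\ge cmK\log n/\Delta$. If $m>\sqrt n$, then $\Delta^2/(K\gamma^2)\ge n/(4K)\ge n^{2/3}$, so $m\log n\le\frac32J\Gamma$. It remains to prove $R^*\ge cJK\Gamma/\Delta$.

\emph{Lower bound: the term $J\Gamma$.} Take a prior on tasks that satisfy Assumption \ref{a2} and are pairwise within $\eps$, and draw the episodes independently from it. The past is then independent of the current task and acts only as randomization. So $R^*$ is at least $J$ times the optimal one-episode Bayes regret. We use two priors. Below, $N_b$ counts the pulls of $b$ in the first $T$ steps.

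For the first prior, a uniformly random arm $b$ has mean $\frac12+\Delta$ and the others have mean $\frac12$. Take $T=\lfloor K/(32\Delta^2)\rfloor$, and let $\E_0$ refer to all means being $\frac12$. Pinsker's inequality gives $\E_bN_b\le\E_0N_b+T\sqrt{\kappa\Delta^2\E_0N_b}$. By concavity, the average over $b$ is at most $T/K+T\sqrt{\kappa/32}\le3T/4$. The Bayes regret is thus at least $\Delta T/4\ge cK/\Delta$.

For the second prior, task 1 gives arm 1 mean $\frac12+\Delta$ and the others mean $\frac12$. Task $b\ge2$ gives arm 1 mean $\frac12+\Delta-\gamma$, arm $b$ mean $\frac12+2\Delta-\gamma$, and the others mean $\frac12$. These tasks are admissible because $\gamma\le\Delta\le2\Delta-\gamma\le\eps$. Task 1 has probability $1/2$, and the others are equally likely.

Take $T=\min\{n,\lfloor\gamma^{-2}\rfloor\}$, and let $r_b$ be the regret on task $b$ in the first $T$ steps. Arm 1 contributes at most $2\kappa\gamma^2T\le3$ to the divergence, so
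\[
r_1+r_b\ge\tfrac{T\Delta}4\exp(-3-8\kappa\Delta^2\E_1N_b).
\]
Put $\bar r=r_1+\frac1{K-1}\sum_{b\ge2}r_b$ and $z=8\kappa\Delta\bar r/(K-1)$. Average over $b$, using Jensen's inequality and $\Delta\sum_{b\ge2}\E_1N_b=r_1\le\bar r$. This gives $ze^z\ge T\Delta^2/(11K)$. The Bayes regret is therefore at least
\[
\frac{\bar r}2\ge\frac{cK}\Delta\log\Big(1+\frac{T\Delta^2}{11K}\Big).
\]
Finally, $T\Delta^2/K\ge\frac12\min\{n^{2/3},\Delta^2/(K\gamma^2)\}$, so the larger of the two Bayes bounds is at least $cK\Gamma/\Delta$. \hfill$\square$

\section*{APPENDIX D: Proof of Theorem \ref{th3}}

\emph{Part (i).} Since $R_J\le nJ$, we may assume that $n$ exceeds a large constant times $K^2\rho^{-2}\log(K/\rho)$. It then also exceeds a large constant times $K^2\rho^{-2}\log n$. Consider one block of episodes between resets, and put $L=3\log n$ and $\zeta=\rho/15$.

Let $e_{k,s}^j$ be the absolute error of the average of the first $s$ rewards of arm $k$ in episode $j$. Let $G$ be the event that $e_{k,s}^j<\sqrt{L/s}$ for all $k$, all $s\le n$ and all $j$ in the block. Then $\Pr\{G^c\}\le2K/n^4$, so $G^c$ contributes regret at most $1$. Let $Z_j$ count the pairs $(k,s)$ with $e_{k,s}^j\ge\zeta$. Hoeffding's inequality gives $\E Z_j\le K/\zeta^2$, and on $G$ we have $Z_j\le KL/\zeta^2$.

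Work on $G$. An arm with at least $S$ pulls has error below $\eta\le\eps/8$. Consequently $u_b\ge\min_l\mu_b^l\ge\mu_b^j-\eps$ at all times, for all $b$ and $j$. We analyze episode $j$ assuming that $\eta\ge\zeta$ in it and in all earlier episodes of the block, and then close the induction.

Call a round \emph{bad} if some selected arm has error at least $\zeta$ at its start, and \emph{good} otherwise. Each pair $(k,s)$ is selected at most once, so at most $Z_j$ rounds are bad.

In a good round the leader $a$ is optimal. Otherwise, for an optimal arm $*$,
\[
\hat\mu_a<\mu_a^j+\rho\le x_j-\eps/2\le u_*+\eps/2 .
\]
So $*$ is selected or already has $S$ pulls. Either way $\hat\mu_*>x_j-\eta>\hat\mu_a$, a contradiction. Hence a suboptimal arm $b$ selected in a good round has fewer than $S$ pulls and satisfies
\begin{equation}\label{eq:threat}
u_b+\eps/2>x_j-\eta .
\end{equation}
Each suboptimal arm thus receives at most $S+Z_j<n/(2K)$ pulls in Step 1. The most pulled arm is therefore optimal, and $|\hat x-x_j|<\eta$. Step 2 takes at most $KS$ pulls and finishes within the episode.

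Every arm satisfying \eqref{eq:threat} is calibrated, so the regret of the episode is at most
\begin{equation}\label{eq:hb}
K(1+Z_j)+S\sum_{b\text{ calibrated}}\Delta_b^j .
\end{equation}
Since $2\eta\le\eps/4$, a calibration increases $c_b$ exactly when $b$ is suboptimal. Before such a calibration,
\begin{equation}\label{eq:before}
u_b>x_j-\eps/2-3\eta\ge\mu_b^j+\rho-3\eta ,
\end{equation}
and after it $u_b<\mu_b^j+2\eta$.

Increments made while $\eta>\rho/10$ leave $8+c_b\le10\eps/\rho+1$. Once $\eta\le\rho/10$, each increment lowers $u_b$ by more than $\rho/2$. After the first of these, $u_b$ stays in an interval of length $\eps+\rho/5$, so there are at most $2+2\eps/\rho$ of them. Thus $8+c_b\le15\eps/\rho$, and $\eta\ge\zeta$ in the next episode. This closes the induction.

The first episode of the block calibrates every arm, at cost at most $CKL/\eps^2$. Afterwards $u_b<\mu_b^j+5\eps/4$ for all $j$. By \eqref{eq:before}, any later calibration has $\Delta_b^j<3\eps$. The later calibrations therefore cost at most
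\[
K\cdot\frac{15\eps}\rho\cdot3\eps\cdot\frac{CL}{\rho^2}.
\]
By \eqref{eq:hb}, a block of $J'$ episodes has regret at most $CK(\eps^{-2}+\eps^2\rho^{-3})\log n+CJ'K^2/\rho^2$. There are at most $1+J/n$ blocks, and $K(\eps^{-2}+\eps^2\rho^{-3})(\log n)/n\le2/\rho$. Part (i) follows.

\emph{Part (ii).} Use Gaussian rewards with variance $1/4$. Put $p=\lceil\eps^2/\rho^2\rceil$, $\xi=\rho/p$ and $J_0=\lceil\eps/(2\xi)\rceil$. Then $\eps^3/(2\rho^3)\le J_0\le J$ and $(J_0-1)\xi\le\eps/2$. In episode $j\le J_0$, arm 1 has mean $x_j=\frac12-(j-1)\xi$ and the others have mean $x_j-\eps/2-\rho$. Later episodes repeat episode $J_0$. This instance is $\rho$-separated.

Fix $j\le J_0$ and $b\ne1$, and let $y=x_j+(\eps+\xi)/2$. In the alternative instance, arm $b$ has mean $y$ in episode $j$ and mean $\max\{\mu_b^l,y-\eps\}$ in each episode $l<j$. Episode $j$ is then repeated. All means of $b$ lie in $[y-\eps,y]$, and all positive gaps are at least $(\eps+\xi)/2$. So the alternative is $(\xi/2)$-separated.

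The mean of $b$ has moved by at most $2\eps$ in episode $j$. In episode $l<j$ it has moved by $(\rho+\xi/2-(j-l)\xi)_+$, which is at most $\rho$ and vanishes for $l<j-p$. The policy has subpolynomial regret on both instances, so Fact \ref{f3} gives
\[
8\eps^2\,\E N_b^j+2\rho^2\sum_{\max\{1,j-p\}\le l<j}\E N_b^l\ \ge\ (1-o(1))\log n .
\]
Sum over $j\le J_0$ and use $2p\rho^2\le4\eps^2$. This yields
\[
\sum_{j\le J_0}\E N_b^j\ge(1-o(1))\frac{J_0\log n}{12\eps^2}\ge(1-o(1))\frac{\eps\log n}{24\rho^3}.
\]
Each of these pulls costs at least $\eps/2$, and there are $K-1$ choices of $b$. \hfill$\square$

\end{document}
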